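\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Dr}{\Delta_{\mathrm r}}
\newcommand{\Dc}{\Delta_{\mathrm c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\itemname}[1]{\textnormal{[#1]}}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\hd}{\hat d}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\clip}{clip}

\title{Pruning by Resistance: Phylogenetic Forests\\
from Short Sequences without Branch Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that reconstructs a forest from sequences
generated by the two-state symmetric model on an $n$-leaf phylogeny with
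arbitrary degrees and branch lengths. The depth of an edge is measured by
effective resistance instead of distance to the leaves. From
$O(e^{84M}\eps^{-2}\log n)$ sites, with high probability, the algorithm returns
no false edge, and it returns every edge of length at least $\eps$ that survives
the repeated pruning of edges of resistance depth at least $M$. In particular,
if the branch lengths are at most a constant below the Kesten--Stigum bound,
then $O(\eps^{-2}\log n)$ sites recover all edges of length at least $\eps$,
however short the other edges are. This is optimal, and earlier guarantees for
this task were polynomial in $n$. We also show that, in an averaged sense, no
method can go beyond the pruned forest with $o(e^{2M})$ sites.
\end{abstract}

\section{Introduction}

Sequences of limited length determine only part of a phylogeny. An edge may be
so short that almost no substitution falls on it, or so deep that its signal is
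lost before it reaches the observed species. Daskalakis, Mossel and
Roch~\cite{DMRb} asked how much of the tree can be recovered when nothing is
assumed about the branch lengths. Their algorithm contracts short edges and
prunes deep ones. From $k$ sites on $n$ species, it recovers the long edges that
lie within distance of order $\log(k/\log n)$ of the leaves.

A second line of work shows that distance to the leaves is not the real
obstacle. Suppose that all branch lengths are below the Kesten--Stigum bound.
Then ancestral sequences can be estimated at any depth, and $O(\log n)$ sites
suffice for the whole tree~\cite{Mos04,DMRa}. These results, however, need a
\emph{lower} bound on every branch length. They estimate an ancestor only after
the subtree below it has been resolved, so their guarantees stop at an edge
that is too short to resolve.

Consider a balanced tree in the Kesten--Stigum regime in which a few polytomies
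or very short edges have been inserted. The first approach needs
$n^{\Omega(1)}$ sites to reach its central edges, and the second does not
apply. We show that $O(\log n)$ sites are enough. This follows from a theorem
about all phylogenies under the two-state symmetric model, in which the depth
of~\cite{DMRb} is replaced by a smaller quantity that measures the information
crossing an edge.

\subsection{How deep can we hope to go?}

\paragraph{The input.}
A \emph{phylogeny} $T$ is a tree with leaf set $L$, where $|L|=n\ge2$, with
internal degrees at least $3$ and edge lengths $\lambda_e\in(0,\infty)$. We
regard $T$ as a metric space with distance $d$, and write $[x,y]$ for the path
between two points. The paths from $x$ to $y$ and from $x$ to $z$ have a common
part of length
\[
(y|z)_x=\tfrac12\bigl(d(x,y)+d(x,z)-d(y,z)\bigr).
\]
The \emph{branches} at $x$ are the components of $T\setminus\{x\}$. For
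$K\subseteq L$, the restriction $T|_K$ is the subtree spanned by $K$, with
vertices of degree two suppressed. Each edge defines a \emph{bipartition} of
the leaves.

We work in the two-state symmetric, or Cavender--Farris--Neyman (CFN), model.
One vertex receives a uniform state in $\{\pm1\}$. Along each edge $e$ the state
is multiplied by an independent sign of mean $e^{-\lambda_e}$. Repeating this at
$k$ independent \emph{sites} gives a sequence $\sigma_x\in\{\pm1\}^k$ at every
vertex $x$. We observe $(\sigma_a)_{a\in L}$. In this normalization the
Kesten--Stigum bound is $g^*=\frac12\ln2$.

\paragraph{Resistance depth.}
The \emph{chord depth} $\Dc(e)$ used in~\cite{DMRb} is the least length of a
leaf-to-leaf path through $e$. It takes into account one leaf on each side of
$e$. We replace each of these leaves by a probability distribution.

\begin{definition}[Resistance Depth]
For distinct vertices $u,v$, let $L(u|v)$ be the set of leaves whose path to $v$
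contains $u$. The \emph{energy} behind $u$ is
\[
\En(u|v)=\min_f\sum_{a,b\in L(u|v)}f_af_b\,e^{2(a|b)_u},
\]
where $f$ ranges over probability distributions on $L(u|v)$. The
\emph{resistance depth} of an edge $e=uv$ is
\[
\Dr(e)=\lambda_e+\tfrac12\ln\En(u|v)+\tfrac12\ln\En(v|u).
\]
\end{definition}

By Thomson's principle, $\En(u|v)-1$ is the effective resistance between $u$ and
$L(u|v)$ when an edge $xy$ directed away from $u$ has resistance
$e^{2d(u,y)}-e^{2d(u,x)}$. This network was introduced by Evans, Kenyon, Peres
and Schulman~\cite{EKPS} to study the estimation of the root of a known tree.
Since $\En\ge1$, and since $f$ may be a point mass,
\[
\lambda_e\le\Dr(e)\le\Dc(e).
\]
The gap can be large. On a complete binary tree with a common edge length
$g<g^*$, the central edges have $\Dc=\Theta(\log n)$ and $\Dr=O(1)$.

\paragraph{The core.}
Pruning an edge can make other edges deeper, because it removes leaves that
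carried information about them. We therefore prune repeatedly.

\begin{definition}[Core]
A set $K\subseteq L$ is \emph{$M$-shallow} if every edge of $T|_K$ has
resistance depth less than $M$, computed in $T|_K$. Start from the partition
$\{L\}$. While some block $K$ is not $M$-shallow, split it along an edge of
$T|_K$ of resistance depth at least $M$. The final partition is the
\emph{$M$-core} of $T$.
\end{definition}

The blocks of the $M$-core are exactly the maximal $M$-shallow sets, so the
order of the splits does not matter. Each tree of the $M$-pruned forest
of~\cite{DMRb} has its leaves in a single block. See Appendix~\ref{app:core}.

\subsection{Main result and corollaries}

\paragraph{Main result.}
We reconstruct the core, up to its short edges.

\begin{theorem}[Main Result]\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm, running in time
polynomial in $n$ and $k$, with the following property. Let $T$ be any
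phylogeny, let $M>0$ and let $0<\eps\le1$. The algorithm is given $M$, $\eps$
and
\[
k\ge C\,e^{84M}\,\eps^{-2}\ln n
\]
sites from the CFN model on $T$. With probability at least $1-1/n$ it returns
trees $\widehat T_i$, whose leaf sets $\widehat L_i$ partition $L$, such that:
\begin{enumerate}
\item \itemname{No False Edges} Every bipartition of $\widehat T_i$ is a
bipartition of $T|_{\widehat L_i}$.
\item \itemname{Depth} Every block of the $M$-core is contained in some
$\widehat L_i$.
\item \itemname{Resolution} If an edge of $T$ of length at least $\eps$
separates two leaves of $\widehat L_i$, then the bipartition it induces on
$\widehat L_i$ appears in $\widehat T_i$.
\item \itemname{Approximate Disjointness} The subtrees of $T$ spanned by two
different sets $\widehat L_i$ share no edge of length at least $\eps$, and no
vertex at distance less than $M/2$ from a leaf.
\end{enumerate}
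\end{theorem}

The constants are large and we have not tried to improve them. On trees where
$\Dr$ and $\Dc$ are close, the bound of~\cite{DMRb} has the better exponent.
The theorem also applies to the Jukes--Cantor and Kimura models, since grouping
the nucleotides into purines and pyrimidines produces CFN data. Lengths then
refer to this two-state process.

\paragraph{Tree case.}
If no edge is pruned, the forest has one component.

\begin{corollary}[Tree Case]\label{cor:tree}
In Theorem~\ref{thm:main}, suppose that $\Dr(e)<M$ for all edges $e$ of $T$.
Then, with probability at least $1-1/n$, the output is a single tree that has no
false edge and contains every edge of $T$ of length at least $\eps$.
\end{corollary}

\paragraph{Kesten--Stigum case.}
The logarithmic bound conjectured by Steel and proved in~\cite{Mos04,DMRa}
holds edge by edge, with no lower bound on the other branch lengths.

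\begin{corollary}[Kesten--Stigum Case]\label{cor:ks}
Fix $g<g^*$. On phylogenies whose edges all have length at most $g$, the
conclusion of Corollary~\ref{cor:tree} is achieved with
$k=O_g(\eps^{-2}\log n)$ CFN sites. For $g=g^*$ it is achieved with
$k=O(\eps^{-2}\log^{85}n)$ sites.
\end{corollary}

\paragraph{Choice of parameters.}
The inputs $M$ and $\eps$ express no knowledge of $T$. Given $k$ and a desired
resolution $\eps$, one can take $M=\frac1{84}\ln\bigl(k\eps^2/(C\ln n)\bigr)$
whenever this is positive.

\paragraph{Lower bounds.}
The next theorem explains the choice of $\Dr$ and of the core.

\begin{theorem}[Tightness]\label{thm:lower}
In the CFN model the following hold.
\begin{enumerate}
\item \itemname{Deep Edges} At one site, the mutual information between the leaf
states on the two sides of an edge $e$ is at most $4e^{-2\Dr(e)}$.
\item \itemname{Beyond the Core} Let $L_1,\dots,L_q$ be the $M$-core. The
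relative entropy of the law of the $k$-site data with respect to the product of
its marginals on $L_1,\dots,L_q$ is at most $4(q-1)ke^{-2M}$.
\item \itemname{Sequence Length} For each $g>0$ there is $c_g>0$ such that the
following holds for $0<\eps\le g$ and $n\ge27$. Suppose that, on every $n$-leaf
phylogeny with edge lengths at most $g$, a method returns all edges of length at
least $\eps$ and no false edge with probability at least $2/3$. Then it uses
$k\ge c_g\eps^{-2}\ln n$ sites.
\end{enumerate}
\end{theorem}

Part 3 shows that the first bound of Corollary~\ref{cor:ks} is optimal in both
$n$ and $\eps$. Part 2 says that when $k=o(e^{2M})$, the data contain $o(1)$
nats per block about how the blocks fit together. This is an average over the
blocks. It does not rule out joining a few of them.

\subsection{Related work}

Erd\H{o}s, Steel, Sz\'ekely and Warnow~\cite{ESSW} reconstructed trees with
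two-sided branch bounds from polynomially many sites. Mossel~\cite{Mos07} and
Daskalakis et al.~\cite{DHJ} allowed deep edges by returning a forest. Gronau,
Moran and Snir~\cite{GMS} allowed short edges by contracting them. The algorithm
of~\cite{DMRb} does both, and the form of Theorem~\ref{thm:main}, including
approximate disjointness, comes from that paper. All these guarantees require a
sequence length exponential in the distance from the edge to the leaves.

Mossel~\cite{Mos04} obtained logarithmic sequence length below $g^*$ for
balanced trees. Daskalakis, Mossel and Roch~\cite{DMRa} did so for binary trees
with discretized branch lengths. Later work reached the same bound with distance
methods~\cite{Roc10} and with maximum likelihood~\cite{RS}. Mossel, Roch and
Sly~\cite{MRS} handled inexact branch lengths on balanced trees with
$O(\log^2n)$ sites, using new sites at each level. All of these results bound
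the branch lengths from below.

The closest earlier work is that of Mihaescu, Hill and Rao~\cite{MHR}, who also
combine ancestral estimation with a forest output. Their algorithm needs no
prior branch bounds. However, it does not merge components across edges that are
too short to resolve or that violate its Kesten--Stigum condition. Its guarantee
of reaching the whole tree assumes that every edge length lies in an interval
bounded away from $0$ and from $g^*$.

\subsection{Discussion of the results}

Table~\ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & Contracts & Prunes & $O(\log n)$ sites\\
 & short edges & deep edges & below $g^*$\\
\hline\hline
\cite{Mos07,DHJ} & & $\checkmark$ & \\ \hline
\cite{GMS} & $\checkmark$ & & \\ \hline
\cite{DMRb} & $\checkmark$ & $\checkmark$ & \\ \hline
\cite{DMRa,Roc10} & & & $\checkmark$\\ \hline
\cite{MHR} & & $\checkmark$ & $\checkmark$\\ \hline
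This paper & $\checkmark$ & $\checkmark$ & $\checkmark$\\ \hline
\end{tabular}
\caption{Guarantees of polynomial-time methods.}\label{tab}
\end{table}

Short edges hide the clades of $T$, so we cannot build the tree and estimate its
ancestors in alternation. Our algorithm builds no tree until its last step.
Instead it keeps polynomially many overlapping estimates of ancestors. Two
points make this work.

\begin{itemize}
\item \emph{Reusing the sites.} The data select each estimate from exponentially
many candidates, which rules out a direct union bound with $O(\log n)$ sites. We
index the estimates by quadruples of leaves. A quadruple determines a set of
leaves, its \emph{territory}, which the algorithm does not know. The tests are
designed to reject everything outside the territory. Estimates with separated
territories then have independent errors, although they were computed from the
same sites.

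\item \emph{Avoiding accumulated loss.} We estimate an ancestor by regressing a
sequence from one side of it on earlier estimates from the other side. The
regression does not need the shape of the tree relating those estimates. We show
that its normalized second moment stays below $2\En-\frac12$. In the absence of
errors, one step would improve this bound to $2\En-1$, and the difference
absorbs the errors of that step.
\end{itemize}

Several ingredients are borrowed. The flow-weighted estimator that we use for
comparison is from~\cite{EKPS}. Treating estimation error as an extra pendant
edge, and taking several distance measurements to guard against dependence, go
back to~\cite{Mos04,DMRa}. Recursive linear estimators whose bias is measured
again at each level appear in~\cite{MRS}. The regression is solved by the
Frank--Wolfe method~\cite{FW}. The last step calls the algorithm of~\cite{DMRb}.

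\subsection{Organization}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis}
proves Theorem~\ref{thm:main} and its corollaries. Section~\ref{sec:lower}
proves Theorem~\ref{thm:lower}. Section~\ref{sec:time} bounds the running time.

\section{Algorithm}\label{sec:alg}

Put $\mu=M+10$ and $H=e^{\mu}$, so that $H>20000$. The other parameters are
\[
R=H^4,\qquad \eta=H^{-9},\qquad m=\lceil H^{14}\rceil,\qquad
\tau=\eps H^{-10},\qquad \zeta=\eps H^{-35}.
\]
For $U,U'\in\mathbb R^k$ let $\ip{U}{U'}=\frac1k\sum_tU_tU'_t$ and
$\|U\|^2=\ip UU$. The map $\clip$ truncates each coordinate to $[-1,1]$. Ties
are broken by a fixed order that does not depend on the data. The outline is as
follows; the terms are defined below.

\begin{itemize}
\item \textbf{Pre-Processing: Padding.} Multiply each observed state by an
independent sign of mean $e^{-1}$.
\item \textbf{Main Loop.} Let $\mathcal X_0=\emptyset$. For $j=1,\dots,n$ and
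each name $I\in L^4$:
\begin{itemize}
\item \textbf{Joining.} Look for two pieces in $L\cup\mathcal X_{j-1}$ that can
be joined under the name $I$.
\item \textbf{Pooling.} If they are found, compute two summaries by regression
and put the resulting bridge in $\mathcal X_j$.
\end{itemize}
\item \textbf{Output.} Add the tripods of $\mathcal X_n$ as new leaves, run the
algorithm of~\cite{DMRb}, and restrict its output to $L$.
\end{itemize}

\paragraph{Pre-processing: Padding.}
Padding extends the edge at each leaf by $1$. For the rest of this section and
the next, $T$ and $\sigma$ denote the padded tree and data, unless stated
otherwise. Thus every leaf is at distance at least $1$ from every other vertex.

\paragraph{Tripods.}
A \emph{tripod} is a triple $\tp x=(A_1,A_2,A_3)$ of vectors in $[-1,1]^k$ with
\begin{equation}\label{eq:strong}
|\ip{A_i}{A_j}|\ge\eta\qquad(i\ne j).
\end{equation}
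It is meant to represent a vertex by three estimates of its sequence, coming
from three different branches. For $\{i,j,l\}=\{1,2,3\}$ put
\[
\hat c_i=\left|\frac{\ip{A_i}{A_j}\ip{A_i}{A_l}}{\ip{A_j}{A_l}}\right|^{1/2}.
\]
The estimated distance to another tripod $\tp y=(A'_1,A'_2,A'_3)$ is defined by
a median of medians:
\[
\hd(\tp x,\tp y)=-\ln\,\med_{i}\,\med_{j}\,
\frac{|\ip{A_i}{A'_j}|}{\hat c_i\hat c'_j}.
\]
We write $(\tp y|\tp z)_{\tp x}$ for
$\frac12\bigl(\hd(\tp x,\tp y)+\hd(\tp x,\tp z)-\hd(\tp y,\tp z)\bigr)$.
\emph{Every test below fails if one of the estimated distances it uses exceeds
$5\mu$.}

\paragraph{Bridges.}
A \emph{bridge} consists of a \emph{name} $(a,b,a',b')\in L^4$, two tripods, and
two vectors in $[-1,1]^k$ called its \emph{summaries}. Its \emph{anchors} are
$(a,a')$. A bridge is meant to represent a path in $T$. The tripods locate the
two ends, and each summary estimates the sequence near one end from the leaves
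behind that end.

A \emph{piece} is a bridge or a leaf. A leaf $a$ has anchors $(a,a)$, both
tripods equal to $(\sigma_a,\sigma_a,\sigma_a)$, and both summaries equal to
$\sigma_a$. A tripod $\tp z$ \emph{hangs from} a bridge with tripods
$\tp x,\tp x'$ if
\[
(\tp z|\tp x')_{\tp x}\ge\tfrac14\quad\text{and}\quad
(\tp z|\tp x)_{\tp x'}\ge\tfrac14.
\]
By convention, every tripod hangs from every leaf.

\paragraph{Building a bridge I: Joining.}
Fix a round $j$ and a name $I=(a,b,a',b')$. Consider pieces
$X,Y\in L\cup\mathcal X_{j-1}$ with anchors $(a,b)$ and $(a',b')$, and with
tripods $\tp x,\tp x'$ and $\tp y,\tp y'$. If $X$ is a leaf, let $\tp u=\tp x$.
Otherwise let $\tp u$ consist of the two summaries of $X$ followed by the first
summary of $Y$. Define $\tp v$ in the same way with $X$ and $Y$ exchanged. The
pair $(X,Y)$ is \emph{joinable} if:
\begin{enumerate}
\item \itemname{Gap} $\hd(\tp x,\tp y)+\hd(\tp x',\tp y')-\hd(\tp x,\tp x')
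-\hd(\tp y,\tp y')\ge1$;
\item \itemname{Margin} $\tp y$ hangs from $X$, and $\tp x$ hangs from $Y$;
\item \itemname{Strength} $\tp u$ and $\tp v$ satisfy \eqref{eq:strong}.
\end{enumerate}
If no pair is joinable, $\mathcal X_j$ has no bridge named $I$. Otherwise take
the first joinable pair and give the new bridge the tripods $\tp u,\tp v$.

\paragraph{Building a bridge II: Pooling.}
We describe the first summary; the second is symmetric. If $X$ is a leaf $a$,
the summary is $\sigma_a$. Otherwise write $\tp u=(A_1,A_2,A_3)$ and proceed as
follows.
\begin{itemize}
\item \textbf{Pool.} A bridge $Q\in\mathcal X_{j-1}$ with tripods
$\tp z,\tp z'$ is \emph{admitted} if $\tp v$ hangs from $Q$ and
\[
(\tp z|\tp v)_{\tp u}\le\eta/2,\qquad(\tp z'|\tp v)_{\tp u}\le\eta/2.
\]
Let $\mathcal D$ consist of $0$ and of the vectors $\pm RU$, where $U$ is a
summary of an admitted bridge.
\item \textbf{Regression.} Let $\bar A=A_3/\hat c_3$ and $Z_0=0$. For
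$\ell=1,\dots,m$, choose $D_\ell\in\mathcal D$ minimizing
$\ip{D_\ell}{Z_{\ell-1}-\bar A}$, and set $Z_\ell=(D_1+\dots+D_\ell)/\ell$.
\item \textbf{Summary.} Return $\clip(Z_m)$.
\end{itemize}

\paragraph{Output.}
Let $L^*$ consist of $L$ together with one new element for each tripod of a
bridge in $\mathcal X_n$, other than the tripods taken from leaves. Every
element of $L^*$ thus has a tripod. For two distinct elements, taken in a fixed
order, let $\hd^*$ be the estimated distance between their tripods plus the
number of new elements among the two. We apply the following theorem to $\hd^*$,
with $m_0=\mu+3$ and $M_0=3\mu$, and restrict the resulting trees to $L$.

\begin{theorem}[{\cite{DMRb}, Theorem 1 and Propositions 8 and 9 of the arXiv
version}]\label{thm:dmr}
Let $\tau>0$, $m_0>3\tau$ and $M_0>2m_0+3\tau$. Let $T^*$ be a phylogeny with
metric $d^*$. Let $\hd^*$ be a symmetric function on pairs of its leaves, with
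values in $(0,\infty]$, such that $|d^*-\hd^*|<\tau$ whenever
$\min(d^*,\hd^*)<M_0+\tau$. Then one can compute in polynomial time, for each
component $K$ of the graph $\{\hd^*<m_0\}$, a tree on $K$ whose bipartitions are
bipartitions of $T^*|_K$ and include those of all edges of $T^*|_K$ longer than
$4\tau$. The subtrees spanned by two components share only edges of length at
most $2\tau$, and only vertices at distance at least $(m_0-3\tau)/2$ from every
leaf.
\end{theorem}

\section{Analysis of the Algorithm}\label{sec:analysis}

The \emph{projection} of a point on a path is the nearest point of the path. The
projection of $z$ on $[u,v]$ is at distance $(z|v)_u$ from $u$. For vertices
$u,v$ put
\[
\Lambda(u,v)=\{a\in L:(a|v)_u\le\eta\}.
\]
If $d(u,v)\ge\eta$, let $p(u,v)$ be the point of $[u,v]$ at distance $\eta$ from
$u$. Let $\mathcal P$ be the set of vertices and of points $p(u,v)$. It has
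$O(n^2)$ elements. Subdividing edges does not change the law of the data, so we
may assume that $\sigma_p$ is defined for every $p\in\mathcal P$.

The \emph{ends} of a name $I=(a,b,a',b')$ are the median $u$ of $a,b,a'$ in $T$
and the median $v$ of $a',b',a$ in $T$. The \emph{territory} of $I$, and of any
bridge named $I$, is
\[
\Lambda(I)=\Lambda(u,v)\cup\Lambda(v,u).
\]
A leaf $a$ has both ends equal to $a$ and territory $\{a\}$. Ends and
territories depend on $T$ but not on the data.

\subsection{Locality: Reusing the sites}

Define the \emph{ideal run} to be the Main Loop with one change: while working
on a name $I$, it ignores every piece whose territory is not contained in
$\Lambda(I)$. The ideal run depends on $T$ and is used only in the analysis. It
defines $2n^5$ \emph{ideal summaries}, one for each round, name and end. We set
an ideal summary to $0$ if its bridge does not exist.

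By induction on the round, an ideal summary with name $I$ is a fixed function of
$(\sigma_a)_{a\in\Lambda(I)}$. This function is \emph{equivariant}: if we
permute the sites of all input sequences, or change the sign of one site in all
of them, then the output changes in the same way. Indeed, all decisions and
coefficients depend only on inner products, which are unchanged, and $\clip$ is
odd and acts coordinatewise.

\begin{definition}[Probes]
A \emph{probe} is one of the following.
\begin{enumerate}
\item A sequence $\sigma_p$ with $p\in\mathcal P$. Its \emph{support} is
$\{p\}$.
\item An expression $\clip\bigl(\frac Rm\sum_{\ell=1}^ms_\ell U_\ell\bigr)$,
where $s_\ell\in\{0,\pm1\}$ and each $U_\ell$ is an ideal summary, specified by
its round, name and end. Its \emph{support} is the union of the territories of
the terms with $s_\ell\ne0$.
\end{enumerate}
\end{definition}

The list of probes and their supports does not depend on the data. Each probe
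takes values in $[-1,1]^k$ and is an equivariant function of the sequences on
its support.

\begin{proposition}[Product Rule]\label{prop:product}
If $C$ is large enough, the following holds with probability at least $1-1/n$.
Let $U,U'$ be probes and let $p,q\in\mathcal P$, possibly equal. Suppose that
every path from the support of $U$ to the support of $U'$ passes through $p$ and
then $q$. Then
\begin{equation}\label{eq:product}
\bigl|\ip U{U'}-\ip U{\sigma_p}\,e^{-d(p,q)}\,\ip{\sigma_q}{U'}\bigr|\le\zeta.
\end{equation}
\end{proposition}

\begin{proof}
Fix $U,U',p,q$. A probe with empty support is $0$, so assume both supports are
nonempty. Form the coordinatewise products $\xi=U\sigma_p$, $\xi'=U'\sigma_q$
and $\omega=\sigma_p\sigma_q$. With a bar denoting the average over sites,
\[
\ip U{U'}=\overline{\xi\omega\xi'},\qquad
\ip U{\sigma_p}=\overline\xi,\qquad
\ip{\sigma_q}{U'}=\overline{\xi'}.
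\]
By equivariance under signs, $\xi$ is the value of $U$ on the inputs
$\sigma_a\sigma_p$, with $a$ in the support of $U$. It therefore depends only on
the substitutions along the paths from $p$ to that support. The same holds for
$\xi'$ and $q$. By hypothesis, these two families of paths and $[p,q]$ are
edge-disjoint from one another. Hence $\xi$, $\xi'$ and $\omega$ are
independent.

By equivariance under permutations, the coordinates of $\xi$ are exchangeable.
So we may permute them by an independent uniform permutation without changing
the joint law. Condition on everything except this permutation. The sum
$\sum_t\xi_t\omega_t\xi'_t$ has conditional mean
$k\,\overline\xi\cdot\overline{\omega\xi'}$, and a transposition changes it by
at most $4$. Exposing the permutation one value at a time and applying Azuma's
inequality gives
\[
\mathbb P\bigl[\,|\overline{\xi\omega\xi'}
-\overline\xi\cdot\overline{\omega\xi'}|>\zeta/2\,\bigr]
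\le2e^{-k\zeta^2/128}.
\]
Given $\xi'$, the terms $\omega_t\xi'_t$ are independent with means
$e^{-d(p,q)}\xi'_t$. By Hoeffding's inequality,
\[
\mathbb P\bigl[\,|\overline{\omega\xi'}-e^{-d(p,q)}\overline{\xi'}|>\zeta/2\,
\bigr]\le2e^{-k\zeta^2/8}.
\]
Outside these two events \eqref{eq:product} holds. There are at most
$|\mathcal P|+(4n^5+1)^m$ probes, hence $e^{O(m\ln n)}$ choices of $(U,U',p,q)$.
Since $m\zeta^{-2}=O(e^{84M}\eps^{-2})$, a union bound finishes the proof.
\end{proof}

From now on we assume that the conclusion of Proposition~\ref{prop:product}
holds. The rest of the analysis is deterministic.

\subsection{Tripods: Measuring distances between ancestors}

A tripod is \emph{centered} at a vertex $x$ if its vectors are probes supported
in three different branches at $x$, or if $x$ is a leaf and the tripod is
$(\sigma_x,\sigma_x,\sigma_x)$. In the next statement the supports of the two
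tripods may overlap.

\begin{proposition}[Tripod Distances]\label{prop:tripod}
Let $\tp x=(A_1,A_2,A_3)$ and $\tp y$ be tripods centered at $x$ and $y$.
\begin{enumerate}
\item \itemname{Calibration} With $c_i=\ip{A_i}{\sigma_x}$, we have
$\hat c_i\ge\eta$ and $\bigl||c_i|/\hat c_i-1\bigr|\le2\zeta/\eta$.
\item \itemname{Distance} If $d(x,y)\le6\mu$ or $\hd(\tp x,\tp y)\le6\mu$, then
$|\hd(\tp x,\tp y)-d(x,y)|<\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound $\hat c_i\ge\eta$ follows from \eqref{eq:strong}. By
\eqref{eq:product} with $p=q=x$ and by \eqref{eq:strong}, each ratio
$|c_ic_j|/|\ip{A_i}{A_j}|$ with $i\neq j$ is within $\zeta/\eta$ of $1$. The
number $c_i^2/\hat c_i^2$ is the product of two of these ratios divided by the
third. This proves Part 1.

Call $(i,j)$ \emph{good} if every path from the support of $A_i$ to that of
$A'_j$ passes through $x$ and then $y$. Suppose $x\ne y$. At most one $A_i$ is
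supported in the branch at $x$ containing $y$, and at most one $A'_j$ in the
branch at $y$ containing $x$. All pairs avoiding these two are good. If $x=y$,
each $i$ belongs to at most one pair that is not good. In both cases, at least
two values of $i$ belong to at least two good pairs each.

For a good pair, \eqref{eq:product} and Part 1 give
\[
\left|\frac{|\ip{A_i}{A'_j}|}{\hat c_i\hat c'_j}-e^{-d(x,y)}\right|
\le\frac{5\zeta}{\eta}+\frac{\zeta}{\eta^2}\le2\eps H^{-17}.
\]
If two of three numbers lie in an interval, so does their median. Using this
twice, $|e^{-\hd}-e^{-d}|\le2\eps H^{-17}$. Under the hypothesis of Part 2, one
of $e^{-\hd}$ and $e^{-d}$ is at least $H^{-6}$. Hence
$|\hd-d|\le4\eps H^{-11}<\tau$.
\end{proof}

\subsection{Soundness: Staying inside the territory}

\begin{definition}[Sound Bridge]
A bridge with ends $u,v$ is \emph{sound} if:
\begin{enumerate}
\item $d(u,v)\ge\frac14$, and its tripods are centered at $u$ and $v$;
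\item its anchors lie in $\Lambda(u,v)$ and $\Lambda(v,u)$, respectively;
\item its summaries are probes supported in $\Lambda(u,v)$ and $\Lambda(v,u)$,
respectively.
\end{enumerate}
\end{definition}

\begin{proposition}[Joining]\label{prop:join}
Let $(X,Y)$ be a joinable pair for the name $I$, where each of $X,Y$ is a leaf
or a sound bridge. Let $x,x'$ and $y,y'$ be their ends. Then $[x,x']$ and
$[y,y']$ are disjoint. If $[u,v]$ is the shortest path from the first to the
second, then:
\begin{enumerate}
\item \itemname{Ends} The ends of $I$ are $u,v$, and $d(u,v)\ge\frac14$.
\item \itemname{Territories} On $[u,v]$, the territory of $X$ projects to $u$
and the territory of $Y$ projects to $v$.
\item \itemname{Centers} The tripods $\tp u,\tp v$ are centered at $u,v$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:tripod}, every distance used in a successful test is
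accurate to within $\tau$. Consider
\[
d(x,y)+d(x',y')-d(x,x')-d(y,y').
\]
If the two paths meet, this is at most $0$, by the triangle inequality through a
common point. Otherwise it equals $2d(u,v)$. The Gap test therefore shows that
the paths are disjoint and that $d(u,v)\ge\frac12-2\tau\ge\frac14$.

If $X$ is a leaf, then $u$ is that leaf and the claims about $u$ are immediate.
Suppose $X$ is a bridge. The projection of $y$ on $[x,x']$ is $u$. By the Margin
test, $u$ is at distance at least $\frac14-\frac32\tau>\eta$ from both $x$ and
$x'$. So $\Lambda(x,x')$ lies in the branch at $u$ containing $x$, and
$\Lambda(x',x)$ lies in the branch containing $x'$. Neither branch contains $v$.
This, and the same argument for $Y$, prove Part 2.

In particular, the territory of $Y$ lies in a third branch at $u$, the one
containing $v$. So the two anchors of $X$ and the first anchor of $Y$ lie in
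three different branches at $u$, and their median is $u$. The supports of the
three vectors of $\tp u$ lie in the same three branches. The argument for $v$ is
symmetric.
\end{proof}

\begin{proposition}[Pooling]\label{prop:pool}
In the setting of Proposition~\ref{prop:join}, every sound bridge admitted to
the pool for the first summary has its territory inside $\Lambda(u,v)$.
\end{proposition}

\begin{proof}
Let $Q$ be such a bridge, with ends $z,z'$, and put $\phi(w)=(w|v)_u$. The
admission test gives $\phi(z),\phi(z')\le\eta/2+3\tau/2<\eta$. Hence $\phi<\eta$
on all of $[z,z']$. Let $w$ be the projection of $v$ on $[z,z']$. Since $\tp v$
hangs from $Q$, the point $w$ is at distance more than $\eta$ from $z$ and $z'$.

A leaf $a$ in the territory of $Q$ projects on $[z,z']$ to a point within $\eta$
of an end, hence to a point other than $w$. So the path from $a$ to $v$ contains
$w$. The function $\phi$ is nondecreasing along any path that ends at $v$.
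Therefore $\phi(a)\le\phi(w)<\eta$.
\end{proof}

\begin{proposition}[Soundness of Main Loop]\label{prop:sound}
The Main Loop produces the same bridges as the ideal run, and all of them are
sound.
\end{proposition}

\begin{proof}
Assume this for round $j-1$ and fix a name $I$. By
Proposition~\ref{prop:join}, both members of any joinable pair have their
territories inside $\Lambda(I)$. So the two runs have the same joinable pairs
and select the same one, if there is any. By Proposition~\ref{prop:pool} and its
mirror image, they then admit the same bridges and compute the same summaries.

The first two conditions of soundness follow from Proposition~\ref{prop:join}.
For the third, consider the first summary. If $u$ is a leaf, it is $\sigma_u$.
Otherwise it is $\clip\bigl(\frac Rm\sum_\ell s_\ell U_\ell\bigr)$, where the
nonzero terms are summaries of admitted bridges. By induction these are ideal
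summaries, and by Proposition~\ref{prop:pool} their territories lie in
$\Lambda(u,v)$. The second summary is symmetric.
\end{proof}

\subsection{Regression: Competing with the best combination}

The \emph{gain} of $Z\in\mathbb R^k$ at a point $p\in\mathcal P$ is
\[
G_p(Z)=2|\ip Z{\sigma_p}|-\|Z\|^2=1-\min_{s=\pm1}\|Z-s\sigma_p\|^2.
\]
The second expression shows that clipping does not decrease the gain. If
$G_p(Z)>0$ and $c=\ip Z{\sigma_p}$, then
\begin{equation}\label{eq:gain}
|c|\ge\tfrac12G_p(Z),\qquad\frac{\|Z\|^2}{c^2}\le\frac1{G_p(Z)},
\end{equation}
where the second bound holds because $2|c|\le\|Z\|^2+c^2/\|Z\|^2$.

\begin{proposition}[Regression]\label{prop:reg}
Let a bridge of the Main Loop have ends $u,v$, with $u$ internal, and let
$p=p(u,v)$. Let $U$ be its summary at $u$ and $\mathcal D$ the set used to
compute it. For every $Z^*$ in the convex hull of $\mathcal D$,
\[
G_p(U)\ge G_p(Z^*)-9H^{-5}.
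\]
\end{proposition}

\begin{proof}
We first show that $\bar A$ can stand in for $\pm\sigma_p$. By
Proposition~\ref{prop:join}, the support of $A_3$ projects to $v$ on $[u,v]$. A
summary $U'$ of an admitted bridge is supported in $\Lambda(u,v)$. So
\eqref{eq:product} gives
\[
\bigl|c_3-e^{-\eta}\ip{\sigma_p}{A_3}\bigr|\le\zeta,\qquad
\bigl|\ip{U'}{A_3}-\ip{U'}{\sigma_p}\ip{\sigma_p}{A_3}\bigr|\le\zeta,
\]
where $c_3=\ip{\sigma_u}{A_3}$. Let $s$ be the sign of $c_3$. Dividing by
$\hat c_3$ and using Proposition~\ref{prop:tripod},
\[
|\ip{U'}{\bar A}-\ip{U'}{s\sigma_p}|\le e^\eta-1+5\zeta/\eta\le2\eta.
\]
Put $F(Z)=\|Z-\bar A\|^2$. It follows that for every $Z$ in the convex hull of
$\mathcal D$,
\begin{equation}\label{eq:proxy}
\bigl|\bigl(\|\bar A\|^2-F(Z)\bigr)
-\bigl(2\ip Z{s\sigma_p}-\|Z\|^2\bigr)\bigr|\le4\eta R=4H^{-5}.
\end{equation}

The hull is symmetric, so we may assume $\ip{Z^*}{s\sigma_p}\ge0$. By the choice
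of $D_\ell$ and the convexity of $F$,
\[
2\ip{Z_{\ell-1}-\bar A}{D_\ell-Z_{\ell-1}}
\le2\ip{Z_{\ell-1}-\bar A}{Z^*-Z_{\ell-1}}\le F(Z^*)-F(Z_{\ell-1}).
\]
Also $Z_\ell=Z_{\ell-1}+(D_\ell-Z_{\ell-1})/\ell$ and
$\|D_\ell-Z_{\ell-1}\|\le2R$. Expanding the square, the excess
$\delta_\ell=F(Z_\ell)-F(Z^*)$ satisfies
$\ell\delta_\ell\le(\ell-1)\delta_{\ell-1}+4R^2/\ell$. Hence
\[
\delta_m\le4R^2(1+\ln m)/m\le H^{-5}.
\]
Applying \eqref{eq:proxy} to $Z_m$ and to $Z^*$ gives
$G_p(Z_m)\ge G_p(Z^*)-9H^{-5}$. Finally, $U=\clip(Z_m)$.
\end{proof}

\subsection{Completeness: Reaching every vertex of the core}

Let $K$ be a block of the $M$-core of the original tree, with $|K|\ge2$. Let $S$
be the restriction of the padded tree to $K$. On each side of an edge, padding
either adds $1$ to the length of that edge or multiplies the energy by at most
$e^2$. So all resistance depths in $S$ are less than $M+2<\mu$.

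In this subsection $L(u|v)$ and $\En(u|v)$ are computed in $S$. They depend on
$v$ only through the first edge of $[u,v]$. Consequently,
\begin{equation}\label{eq:bounds}
\text{every edge of $S$ is shorter than $\mu$,}\qquad 1\le\En(u|v)<H^2.
\end{equation}
Call a pair $(u,v)$ of vertices of $S$ \emph{moderate} if
$1\le d(u,v)\le2+2\mu$.

\begin{proposition}[Completeness of Main Loop]\label{prop:complete}
Let $(u,v)$ be moderate and let $|L(u|v)|+|L(v|u)|\le j\le n$. Then
$\mathcal X_j$ contains a bridge with ends $u,v$ whose summaries $U,U'$ satisfy
\[
G_{p(u,v)}(U)\ge\frac1{2\En(u|v)-\frac12},\qquad
G_{p(v,u)}(U')\ge\frac1{2\En(v|u)-\frac12}.
\]
\end{proposition}

\begin{proof}
We use induction on $j$. The statement is vacuous for $j\le1$.

\smallskip\noindent\emph{Step 1: A cut behind $u$.}
Suppose $u$ is internal. Write $\En=\En(u|v)$, and let $f$ be a distribution
attaining it. For $t$ uniform in $[\frac12,1]$, any given number lies in
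$[t-\eta,t)$ with probability at most $2\eta$. So we can fix $t\in[\frac12,1]$
with
\begin{equation}\label{eq:cut}
\sum_{a,b\,:\ t-\eta\le(a|b)_u<t}f_af_b\le2\eta.
\end{equation}
On each path from $u$ to $L(u|v)$, take the first vertex of $S$ at distance at
least $t$ from $u$. It exists because of the padding. Call these vertices
$v_1,\dots,v_r$, and put
\[
d_i=d(u,v_i),\qquad f_i=f\bigl(L(v_i|u)\bigr),\qquad
\En_i=\En(v_i|u),\qquad h_{il}=(v_i|v_l)_u.
\]
Then $\sum_if_i=1$, $t\le d_i<1+\mu$, and $h_{il}<t$ for $i\ne l$. Splitting the
energy of $f$ according to the $v_i$ gives
\begin{equation}\label{eq:split}
\En\ge\Gamma+\sum_if_i^2e^{2d_i}\En_i,\qquad\text{where}\quad
\Gamma=\sum_{i\ne l}f_if_le^{2h_{il}}\ge1-\sum_if_i^2.
\end{equation}

Since $u$ has degree at least $3$ in $S$, each $v_i$ has a partner
$v'_i\in\{v_1,\dots,v_r\}$ in a different branch at $u$. The pair $(v_i,v'_i)$
is moderate, $\En(v_i|v'_i)=\En_i$, and
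\[
|L(v_i|v'_i)|+|L(v'_i|v_i)|\le|L(u|v)|\le j-1.
\]
By induction, $\mathcal X_{j-1}$ contains a bridge $X_i$ with ends $v_i,v'_i$
whose summaries satisfy the stated bounds.

\smallskip\noindent\emph{Step 2: The bridge exists.}
Let $X=X_1$ if $u$ is internal, and let $X$ be the leaf $u$ otherwise. Choose
$Y$ in the same way on the side of $v$. We check that $(X,Y)$ is joinable under
the name formed by their anchors.

The paths between the ends of $X$ and between the ends of $Y$ are disjoint and
are connected by $[u,v]$, which has length at least $1$. If $X$ is a bridge, its
ends are at distance at least $\frac12$ from $u$, and likewise for $Y$ and $v$.
All distances among the four ends are at most $4+4\mu<5\mu-\tau$. So the Gap and
Margin tests succeed, by Proposition~\ref{prop:tripod}.

The Strength test is trivial at a leaf. Suppose $u$ is internal. By
\eqref{eq:gain} and \eqref{eq:bounds}, each vector of $\tp u$ has inner product
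at least $1/(4H^2)$, in absolute value, with the sequence at the point where its
gain is measured. (If $Y$ is a leaf, use the point $v$ for the third vector.)
These three points lie in different branches at $u$, each separates the
corresponding support from $u$, and they are within $4+4\mu$ of one another. By
\eqref{eq:product}, the inner products in \eqref{eq:strong} are at least
$H^{-8}/(16e^4)-\zeta\ge\eta$ in absolute value. The same holds for $\tp v$.

Thus $\mathcal X_j$ contains a bridge with this name, and its ends are $u,v$ by
Proposition~\ref{prop:join}. The algorithm may have built it from a different
joinable pair. The remaining steps do not depend on which pair was used.

\smallskip\noindent\emph{Step 3: A comparison vector.}
By symmetry it suffices to treat the summary $U$ at $u$. Let $p=p(u,v)$. If $u$
is a leaf, then $\En(u|v)=1$ and
$G_p(\sigma_u)\ge2(e^{-\eta}-\zeta)-1\ge\frac23$, as required. So assume that
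$u$ is internal.

Both ends of $X_i$ project to $u$ on $[u,v]$. The projection of $v$ on
$[v_i,v'_i]$ is $u$, which is at distance at least $\frac12$ from both ends. All
distances involved are at most $3+3\mu$. Hence every $X_i$ is admitted.

Let $U_i$ be the summary of $X_i$ at $v_i$. Put $p_i=p(v_i,v'_i)$ and
$b_i=\ip{U_i}{\sigma_{p_i}}$. The point $p_i$ is at distance $d_i-\eta$ from
$u$, and it lies on every path from the support of $U_i$ to $u$. By
\eqref{eq:gain} and \eqref{eq:bounds},
\begin{equation}\label{eq:child}
|b_i|\ge\frac1{4H^2},\qquad
\frac{\|U_i\|^2}{b_i^2}\le2\En_i-\tfrac12\le2H^2.
\end{equation}
Define
\[
W=\sum_iw_iU_i,\qquad w_i=\frac{f_ie^{d_i-\eta}}{b_i}.
\]
Then $\sum_i|w_i|\le4eH^3\le R$, so $W$ lies in the convex hull of $\mathcal D$.
Since $d(p_i,p)=d_i$, the product rule gives
\begin{equation}\label{eq:mean}
\ip W{\sigma_p}\ge e^{-\eta}-R\zeta\ge1-2\eta.
\end{equation}

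We split $\|W\|^2=\sum_{i,l}w_iw_l\ip{U_i}{U_l}$ into three parts.
\begin{itemize}
\item \emph{Terms with $i=l$.} By \eqref{eq:child}, they sum to at most
$\sum_if_i^2e^{2d_i}(2\En_i-\frac12)$.
\item \emph{Terms with $i\ne l$ and $h_{il}<t-\eta$.} The paths from $u$ to
$p_i$ and to $p_l$ diverge before reaching either point. So \eqref{eq:product}
applies with the points $p_i,p_l$, and
$d(p_i,p_l)=d_i+d_l-2\eta-2h_{il}$. Each term is at most
$f_if_le^{2h_{il}}+|w_iw_l|\zeta$. Together they are at most $\Gamma+R^2\zeta$.
\item \emph{Terms with $i\ne l$ and $t-\eta\le h_{il}<t$.} Here the supports may
overlap. By Cauchy--Schwarz and \eqref{eq:child}, each term is at most
$f_if_l\cdot e^2H^2\cdot2H^2$. By \eqref{eq:cut}, they sum to at most
$4e^2\eta H^4$.
\end{itemize}
Since $d_i\ge\frac12$, we have $e^{2d_i}\ge2$. So \eqref{eq:split} yields
\[
\Gamma+\sum_if_i^2e^{2d_i}\bigl(2\En_i-\tfrac12\bigr)
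\le2\En-\Gamma-\sum_if_i^2\le2\En-1.
\]
As $4e^2\eta H^4+R^2\zeta\le30H^{-5}$, we conclude that
\begin{equation}\label{eq:second}
\|W\|^2\le2\En-1+30H^{-5}.
\end{equation}

\smallskip\noindent\emph{Step 4: The gain.}
Let $Z^*=W/(2\En-1)$. It lies in the convex hull of $\mathcal D$, because
$2\En-1\ge1$. By \eqref{eq:mean} and \eqref{eq:second},
$G_p(Z^*)\ge1/(2\En-1)-31H^{-5}$. Proposition~\ref{prop:reg} now gives
\[
G_p(U)\ge\frac1{2\En-1}-40H^{-5}
\ge\frac1{2\En-\frac12}+\frac1{8H^4}-40H^{-5}
\ge\frac1{2\En-\frac12},
\]
where we used $\En<H^2$ and $H\ge320$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Form $T^*$ from the padded tree by attaching each new element of $L^*$ to the
center of its tripod, by an edge of length $1$. The centers are internal
vertices of $T$, so no edge of $T$ is subdivided. Distinct leaves of $T^*$ are
at distance at least $2$. By Propositions~\ref{prop:tripod}
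and~\ref{prop:sound}, the function $\hd^*$ is positive and satisfies the
hypothesis of Theorem~\ref{thm:dmr} with $M_0=3\mu$. Also $2m_0+3\tau<M_0$,
since $\mu>10$.

Restricting a correct tree to $L$ leaves it correct, which proves Part 1. An
edge as in Part 3 lies within an edge of the corresponding restriction of $T^*$.
That edge has length at least $\eps>4\tau$, so it is recovered. For Part 4,
shared edges have length at most $2\tau<\eps$. Once the padding is removed,
shared vertices are at distance at least $(m_0-3\tau)/2-1\ge M/2$ from the
leaves.

For Part 2, let $K$ and $S$ be as in the previous subsection. From an internal
vertex $u$ of $S$, walk towards a leaf and stop at the first vertex $v$ of $S$
with $d(u,v)\ge1$. The pair $(u,v)$ is moderate. By
Proposition~\ref{prop:complete} with $j=n$, some new leaf of $T^*$ is attached
at $u$. So every vertex of $S$ is represented by an element of $L^*$ at distance
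at most $1$. By \eqref{eq:bounds}, the representatives of adjacent vertices
satisfy $\hd^*<\mu+2+\tau<m_0$. Hence all of $K$ lies in one component. The
running time is bounded in Section~\ref{sec:time}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:tree} and~\ref{cor:ks}]
In Corollary~\ref{cor:tree} the core has one block, so the claim follows from
Theorem~\ref{thm:main}.

For Corollary~\ref{cor:ks} we bound the energies of the original tree. Behind an
internal vertex, choose two children, with energies $\En_1,\En_2$, and give
weight $\frac12$ to the optimal distribution of each. This shows that
\[
\En\le\tfrac12+\tfrac14e^{2g}(\En_1+\En_2).
\]
At a leaf, $\En=1$. If $g<g^*$, induction gives $\En\le1/(2-e^{2g})$, so we can
take $M=1-\ln(2-e^{2g})$. If $g=g^*$, then $e^{2g}=2$. Induction and the
concavity of the logarithm give $\En\le1+\frac12\log_2n'$, where $n'$ is the
number of leaves behind the vertex. So we can take
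$M=1+\ln(1+\frac12\log_2n)$.
\end{proof}

\section{Tightness of the Result}\label{sec:lower}

In this section $T$ is the original tree. We use two known facts about a finite
tree rooted at $u$. Keep each edge $e$ independently with probability
$e^{-2\lambda_e}$, and let $\pi$ be the probability that $u$ is then connected
to a leaf.
\begin{itemize}
\item Let $\beta_u$ be the conditional mean of the state at $u$, at one site,
given the leaf states. Then $\mathbb E\beta_u^2\le\pi$. This is the
information-percolation bound~\cite[Corollary 3.7 and Example 4.1]{AB}; see
also~\cite{PW}.
\item By a theorem of Lyons~\cite{Lyo},
$\pi\le2/\min_f\sum_{a,b}f_af_be^{2(a|b)_u}$, where $f$ ranges over
distributions on the leaves.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For Part 1, let $e=uv$, and define $\beta_u,\beta_v$ from the leaves on the
respective sides of $e$. By Bayes' rule, the joint law of the two sides has
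density $1+e^{-\lambda_e}\beta_u\beta_v$ with respect to the product of its
marginals. Relative entropy is at most $\chi^2$-divergence. So the mutual
information is at most
\[
e^{-2\lambda_e}\,\mathbb E\beta_u^2\,\mathbb E\beta_v^2
\le\frac{4e^{-2\lambda_e}}{\En(u|v)\,\En(v|u)}=4e^{-2\Dr(e)}.
\]

For Part 2, the relative entropy is the sum of the entropies of the blocks minus
the entropy of all the data. The core is reached by $q-1$ splits. Splitting a
block $K$ raises the sum of the entropies by the mutual information between the
two parts. By Part 1 applied to $T|_K$, this is at most $4ke^{-2M}$.

For Part 3, let $N=\lfloor n/3\rfloor$. In the tree $T_0$, a central vertex is
adjacent to $v_1,\dots,v_N$ and to $n-3N$ leaves, and each $v_i$ is adjacent to
three more leaves. All edges have length $g$. Obtain $T_i$ by moving two leaves
$a_i,a'_i$ of $v_i$ to a new vertex, joined to $v_i$ by an edge of length
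$\eps$.

Given the state at $v_i$, the four outcomes at $(a_i,a'_i)$ have probabilities
under $T_0$ that are bounded below in terms of $g$. Under $T_i$ each changes by
at most $\eps/2$, and the rest of the model is unchanged. So the relative
entropy of $T_i$ with respect to $T_0$ is at most $C_g\eps^2$ per site. A
correct output on $T_i$ contains the bipartition that splits off $\{a_i,a'_i\}$,
and contains that of $\{a_l,a'_l\}$ for no $l\ne i$. It therefore identifies
$i$. Fano's inequality gives $\frac23\ln N\le C_gk\eps^2+\ln2$, and $N\ge9$.
\end{proof}

The factor $\eps^{-2}$ for a single edge is due to Steel and
Sz\'ekely~\cite{SS}.

Part 2 has a concrete meaning. Suppose $q\ge2$, and take two independent copies
of the process on $T$. Choose uniform bits $\psi_1,\dots,\psi_q$. In copy
$c\in\{0,1\}$, give each leaf $a\in L_i$ the label $(a,c\oplus\psi_i)$. To join
a copy of $L_i$ to the right copy of $L_l$, a method must know
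$\psi_i\oplus\psi_l$.

\begin{corollary}[Joining Blocks]
Fix any spanning tree on $\{1,\dots,q\}$. Suppose a method knows $T$, sees $k$
sites of this experiment, and guesses $\psi_i\oplus\psi_l$ for each edge $il$ of
the spanning tree. Its expected fraction of correct guesses is at most
$\frac12+2\sqrt k\,e^{-M}$.
\end{corollary}

\begin{proof}
The product of the $2q$ block marginals does not depend on $\psi$. So by Part 2,
the mutual information between $\psi$ and the data is at most $8(q-1)ke^{-2M}$.
The $q-1$ bits to be guessed are independent and uniform, so the same bound
holds for the sum of their mutual informations with the data. A uniform bit that
is guessed with probability $\frac12+\alpha$ has mutual information at least
$2\alpha^2$ with the data, by Pinsker's inequality. The claim follows by
Cauchy--Schwarz.
\end{proof}

\section{Implementation}\label{sec:time}

We count operations on real numbers. Each $\mathcal X_j$ has at most $n^4$
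bridges. A round tests $O(n^8)$ pairs of pieces, at cost $O(k)$ each. It then
performs at most $2n^4$ regressions, each with $m$ steps of cost $O(n^4k)$.
Since $m\le k$, the $n$ rounds take $O(n^9k^2)$ operations. The last step
applies Theorem~\ref{thm:dmr} to $O(n^4)$ leaves. The running time is therefore
a polynomial in $n$ and $k$ whose degree does not depend on $M$, $\eps$ or $T$.

\section{Concluding remarks}

Three questions remain. The exponent of $e^M$ is $84$ in our upper bound and $2$
in our lower bound, and we do not know the best value for polynomial-time
methods. The algorithm keeps many bridges for the same pair of vertices, and a
practical version would have to discard most of them without losing the locality
behind Proposition~\ref{prop:product}. Finally, that proposition uses the sign
symmetry of the CFN model, whereas the guarantees of~\cite{DMRb} hold for
general Markov models. We have not extended Theorem~\ref{thm:main} to that
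setting.

\begin{thebibliography}{DMR11b}

\bibitem[AB20]{AB} E.~Abbe and E.~Boix-Adser\`a. An information-percolation
bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30,
2020. Numbering as in arXiv:1806.03227.

\bibitem[DHJ+06]{DHJ} C.~Daskalakis, C.~Hill, A.~Jaffe, R.~Mihaescu, E.~Mossel
and S.~Rao. Maximal accurate forests from distance matrices. In \emph{RECOMB},
2006.

\bibitem[DMR11a]{DMRa} C.~Daskalakis, E.~Mossel and S.~Roch. Evolutionary trees
and the Ising model on the Bethe lattice: a proof of Steel's conjecture.
\emph{Probab. Theory Related Fields} 149, 2011.

\bibitem[DMR11b]{DMRb} C.~Daskalakis, E.~Mossel and S.~Roch. Phylogenies without
branch bounds: contracting the short, pruning the deep. \emph{SIAM J. Discrete
Math.} 25, 2011. arXiv:0801.4190.

\bibitem[EKPS00]{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman.
Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.

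\bibitem[ESSW99]{ESSW} P.~L.~Erd\H{o}s, M.~Steel, L.~Sz\'ekely and T.~Warnow. A
few logs suffice to build (almost) all trees (I). \emph{Random Structures
Algorithms} 14, 1999.

\bibitem[FW56]{FW} M.~Frank and P.~Wolfe. An algorithm for quadratic
programming. \emph{Naval Res. Logist. Quart.} 3, 1956.

\bibitem[GMS12]{GMS} I.~Gronau, S.~Moran and S.~Snir. Fast and reliable
reconstruction of phylogenetic trees with indistinguishable edges. \emph{Random
Structures Algorithms} 40, 2012.

\bibitem[Lyo92]{Lyo} R.~Lyons. Random walks, capacity and percolation on trees.
\emph{Ann. Probab.} 20, 1992.

\bibitem[MHR13]{MHR} R.~Mihaescu, C.~Hill and S.~Rao. Fast phylogeny
reconstruction through learning of ancestral sequences. \emph{Algorithmica} 66,
2013. arXiv:0812.1587.

\bibitem[Mos04]{Mos04} E.~Mossel. Phase transitions in phylogeny. \emph{Trans.
Amer. Math. Soc.} 356, 2004.

\bibitem[Mos07]{Mos07} E.~Mossel. Distorted metrics on trees and phylogenetic
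forests. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 4, 2007.

\bibitem[MRS13]{MRS} E.~Mossel, S.~Roch and A.~Sly. Robust estimation of latent
tree graphical models: inferring hidden states with inexact parameters.
\emph{IEEE Trans. Inform. Theory} 59, 2013. arXiv:1109.4668.

\bibitem[PW20]{PW} Y.~Polyanskiy and Y.~Wu. Application of the
information-percolation method to reconstruction problems on graphs.
\emph{Math. Stat. Learn.} 2, 2020.

\bibitem[Roc10]{Roc10} S.~Roch. Toward extracting all phylogenetic information
from matrices of evolutionary distances. \emph{Science} 327, 2010.

\bibitem[RS17]{RS} S.~Roch and A.~Sly. Phase transition in the sample complexity
of likelihood-based phylogeny inference. \emph{Probab. Theory Related Fields}
169, 2017. arXiv:1508.01964.

\bibitem[SS02]{SS} M.~Steel and L.~Sz\'ekely. Inverting random functions II:
explicit bounds for discrete maximum likelihood estimation, with applications.
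\emph{SIAM J. Discrete Math.} 15, 2002.

\end{thebibliography}

\appendix

\section{Properties of the Core}\label{app:core}

\begin{lemma}[Core: Uniqueness and Size]
The blocks of the $M$-core are the maximal $M$-shallow sets. If all edges of $T$
with $\Dc(e)\ge M$ are deleted, then the elements of $L$ in any remaining
component lie in one block of the $M$-core.
\end{lemma}

\begin{proof}
The final blocks are $M$-shallow, so for the first claim it is enough to show
that an $M$-shallow set $K$ is never split. Suppose that $K$ is contained in a
current block $K'$, and that an edge $e'$ of $T|_{K'}$ separates two leaves of
$K$. As a path in $T$, the edge $e'$ lies within an edge $e$ of $T|_K$. On each
side, the optimal distribution for $e$ can be used for $e'$. Its energy is
multiplied by $e^{2s}$, where $s$ is the distance between the corresponding
endpoints of the two edges. The two values of $s$ add up to the difference in
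length between the edges. So the resistance depth of $e'$ in $T|_{K'}$ is at
most that of $e$ in $T|_K$, which is less than $M$. Hence no split is made along
$e'$.

For the second claim, let $K$ be the set of elements of $L$ in a remaining
component. An edge $e$ of $T|_K$ contains an edge of $T$ that lies on a
leaf-to-leaf path of length less than $M$. No edge of that path was deleted, so
the path joins two leaves of $K$, and it contains $e$. Thus
$\Dr(e)\le\Dc(e)<M$ in $T|_K$, and $K$ is $M$-shallow.
\end{proof}

\end{document}
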